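# Backplay Meets in the Middle: A Square-Root Law for Reverse Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse rewards make exploration expensive in reinforcement learning (RL). Backplay lowers the cost by starting episodes from the states of a demonstration, working from its end to its beginning. For navigation on an undirected graph of diameter $M$, with starting states $m$ steps apart and probability $\alpha$ of a correct move, Resnick et al. (2018) bound its sample complexity by $O(\frac{M^2}{m}\alpha^{-m})$. They use two assumptions that reduce the graph to a line. We remove both and show that Backplay implicitly searches from two sides. If every edge is explored with probability at least $\alpha$ and training begins near the goal, then $O(L\alpha^{-1}(\alpha^{-1}-1)^{\lfloor m/2\rfloor})$ steps suffice to match a demonstration of length $L$. This rate is optimal over all curricula, up to a universal constant. For random-walk exploration we also determine the sample complexity on every individual graph and for every set of starting states, up to factors polynomial in the horizon, the degree and the number of starting states, and a logarithm. It is governed by square roots of hitting probabilities.

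## 1 Introduction

An RL agent cannot learn from a reward that it never observes, and undirected exploration may need exponentially many trials to find a distant goal (Whitehead, 1991; Koenig & Simmons, 1993). Backplay (Resnick et al., 2018) addresses this with one demonstration and a resettable environment. Training starts close to the goal, and the starting state then recedes along the demonstration, $m$ steps at a time. We call these starting states *checkpoints*.

The existing analysis charges each stage for walking all the way to the previously trained checkpoint, which is the origin of the factor $\alpha^{-m}$. However, episodes that start at a solved checkpoint also wander away from it and step back. In doing so, they spread value information toward the next checkpoint. The next stage then has to cover only half of the gap.

We prove three results:

1. **The optimal rate** (Theorem 3.1). On arbitrary bounded-degree graphs, the quadratic factor in the known bound becomes linear and the exponent $m$ becomes $\lfloor m/2\rfloor+1$. The learned policy is at least as good as the demonstration. A matching lower bound holds for every curriculum.
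2. **A characterization on every graph** (Theorem 3.2). One explicit quantity gives both an upper and a lower bound for each graph and each set of checkpoints. Resnick et al. leave a full characterization of Backplay open. This provides one for random-walk exploration in their graph model, up to polynomial and logarithmic factors.
3. **A better bound in the original model** (Theorem 3.3). In the one-dimensional chain of Resnick et al., the factor $M/m$ can be removed. If the chain is homogeneous and training begins next to the goal, the dependence on $m$ is polynomial.

We also show that the timing of the curriculum matters. Leaving a checkpoint as soon as it is solved forfeits the square root, and drawing checkpoints uniformly loses a factor proportional to their number.

## 2 Related Work

The closest work is Theorem 3.1 of Resnick et al. (2018). It assumes that values depend only on the distance to the goal and that this distance is well approximated by a Markov chain. It then bounds the time for reward information to reach the initial state under a fixed exploration policy. We keep their environment, their fixed policy and their criterion. Salimans & Chen (2018) introduced the same curriculum independently and argued for quadratic scaling on a cliff walk. Our adaptive schedule adapts their rule of advancing a window once the agent matches the demonstration.

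Later theory treats resets in layered MDPs, following Kakade & Langford (2002) and Bagnell et al. (2003). Uchendu et al. (2023) obtain polynomial bounds given a guide policy that covers the optimal policy at every time step. Setlur et al. (2026) separate training from solution prefixes and on-policy training. Li (2026) characterizes the horizon dependence of realizable policy learning with resets, using a backward algorithm that pays $A^m$ for blocks of $m$ layers with $A$ actions. These works allow stochastic dynamics or function approximation, which we do not. The effect studied here is absent from their models, where an episode cannot return to an earlier layer.

Searching from both ends is classical (Pohl, 1971). Broder et al. (1994) connect landmarks by short random walks, and Alon et al. (2023) find paths in $n$-vertex expanders in about $\sqrt n$ steps by combining breadth-first search with random walks. Lofgren et al. (2015) use reversibility to estimate personalized PageRank in square-root time. We borrow from them the idea of balancing a region grown around one endpoint against walks from the other. Counting collisions between walks, as our lower bound does, is familiar from Goldreich & Ron (2000). Those algorithms are designed to exploit an undirected graph. Our learner has no model, does not direct its exploration, and can use an edge only in a direction in which it has traversed it.

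Finally, Florensa et al. (2017) walk outward from the goal to generate new starting states, whereas we reset only to the given checkpoints. Uniform resets to demonstration states are due to Hosu & Rebedea (2016). The backward replay in our learner is due to Lin (1992); see also Lee et al. (2019).

## 3 Backplay

Let $G=(V,E)$ be a connected, locally finite, undirected graph with initial state $s_0$ and goal $s_*\ne s_0$. Each action deterministically moves the agent to a neighbor or leaves it in place, at cost one. A fixed exploration policy induces a transition kernel $K$. Write $V^\circ=V\setminus\{s_*\}$, and $\mathrm{dist}^\circ$ for distance along paths in $V^\circ$.

An *episode with horizon* $H\ge1$ follows $K$. It ends at the goal, and it also ends before each step with probability $1-\lambda$, where $\lambda=H/(H+1)\ge\frac12$. Its expected length is at most $H$. Let $p(x,y)$ be the probability that an episode from $x$ visits $y$.

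The learner is tabular Q-learning with learning rate one, written in terms of costs. Initially $Q\equiv\infty$. Put $D(s)=\min_aQ(s,a)$ and $D(s_*)=0$. After each episode, its transitions $(s,a,s')$ are replayed from last to first with the update
$$Q(s,a)\leftarrow1+D(s').$$
A state is *informed* when $D(s)<\infty$, that is, once the reward signal has reached it. Induction over the updates shows that $Q(s,a)\ge1+D(s')$ always holds, and gives three facts.

- **(F1)** $D$ never increases. From an informed state $s$, the greedy policy reaches the goal within $D(s)$ steps, through informed states and observed transitions.
- **(F2)** After an episode traverses $(z,z')$, the value $D(z)$ is at most one plus the value $D(z')$ had before the episode.
- **(F3)** An episode informs a new state exactly when it visits that state and later visits a previously informed one.

A demonstration is a path $d_0=s_0,\dots,d_L=s_*$ that meets the goal only at its end. Fix integers $1\le m_0\le m\le L$. The checkpoints are
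$$c_i=d_{\max(L-m_0-im,\,0)},\qquad i=0,\dots,k=\lceil(L-m_0)/m\rceil .$$
Thus $c_0$ is $m_0$ steps from the end and $c_k=s_0$. We compare four schedules.

- **Fixed** Backplay runs a predetermined number of episodes from $c_0$, then from $c_1$, and so on. This is the schedule of Resnick et al.
- **Sliding** Backplay starts the episodes of stage $i$ uniformly from $\{c_{i-1},c_i\}$, or from $c_0$ when $i=0$. The stage ends once $D(c_i)$ is at most the number of demonstration steps remaining from $c_i$.
- **Uniform** draws every start uniformly from all checkpoints.
- **Standard** always starts at $s_0$.

### 3.1 Quantitative Analysis

All constants hidden by $O$, $\Omega$ and $\Theta$ are universal. We first record how information travels along one path.

**Lemma 3.1.** *Let $z_0,\dots,z_l$ be a path. Suppose that an episode from $c$ traverses $(z_j,z_{j+1})$ with probability at least $q_j$, and let $S\ge\sum_j1/q_j$. For any integer $r\ge1$, with probability at least $1-2^{-r}$, a batch of $\lceil2S\rceil r$ episodes from $c$ brings $D(z_0)$ to at most $l$ plus the value $D(z_l)$ had before the batch. This holds on an event determined by the batch alone, whatever other episodes are interleaved.*

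*Proof.* Wait for an episode that traverses the last edge, then for a later one that traverses the edge before it, and so on. The expected total wait is at most $S$. By Markov's inequality, each of $r$ independent blocks of $\lceil2S\rceil$ episodes completes the sequence with probability at least $\frac12$. Apply (F1) and (F2). ∎

**Assumption 3.1.** For some $\alpha\in(0,\frac13]$, all degrees are at most $1/\alpha$, and $K(x,y)\ge\alpha$ for each $x\in V^\circ$ and each neighbor $y$ of $x$.

On a finite graph, every policy with full support satisfies this for some $\alpha$. Set
$$b=\alpha^{-1}-1\ge2,\qquad h=\lfloor m/2\rfloor,\qquad N=\alpha^{-1}b^h .$$

**Lemma 3.2.** *Under Assumption 3.1, if $\mathrm{dist}^\circ(c,z)=l$ then $p(c,z)\ge\frac18\lambda^{3l}b^{-l}$.*

The proof, in Appendix A.1, is a gambler's-ruin comparison that accounts for episodes cut short at the goal.

**Theorem 3.1.** *Suppose Assumption 3.1 holds, take $H=m$, and let*
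$$T=L\,\alpha^{-1}b^{\lfloor m/2\rfloor}+m_0b^{m_0}.$$

*(a) For $\delta\in(0,1)$, Fixed Backplay with suitable stage lengths uses $O(T\log\frac{k+2}{\delta})$ expected steps and, with probability at least $1-\delta$, achieves*
$$D(s_0)\le\mathrm{dist}(c_0,s_*)+\sum_{i=1}^k\mathrm{dist}^\circ(c_i,c_{i-1})\le L .$$

*(b) Sliding Backplay achieves $D(s_0)\le L$ in $O(T)$ expected steps.*

*(c) Let $b$ be an integer and let $K$ be simple random walk on the infinite $(b+1)$-regular tree. Let the demonstration be a shortest path of length $L=m_0+km$, with $k\ge1$. Consider any curriculum that chooses a checkpoint and an episode length before each episode, possibly adaptively and at random. It needs $\Omega(T)$ expected steps to inform $s_0$. Standard needs at least $Lb^L$, whatever its episode lengths.*

Resnick et al. take $m_0=m$ and count $M/m$ stages, so their bound corresponds to $L=M$. With that placement, the factor $b^m$ is paid only once, for the segment next to the goal. As soon as $m_0\le h+1$, the first term dominates and the rate is
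$$O\big(M\alpha^{-\lfloor m/2\rfloor-1}\big)\qquad\text{in place of}\qquad O\big(\tfrac{M^2}{m}\alpha^{-m}\big).$$
For $m=1$ this is $M/\alpha$ in place of $M^2/\alpha$. Our $\alpha$ bounds the probability of each edge, while theirs is the total probability of moving closer to the goal. The two agree on the regular tree, but theirs can be larger elsewhere. Theorem 3.3 makes the comparison with their $\alpha$, in their model.

*Proof.* (a) Since $\lambda^m\ge1/e$, Lemma 3.2 shows that an edge whose tail is at $\mathrm{dist}^\circ$ equal to $l\le m$ from $c$ is traversed by an episode from $c$ with probability at least
$$\lambda\alpha\cdot\tfrac18e^{-3}b^{-l}\ge\alpha b^{-l}/322 .$$

Let $c_i=z_0,\dots,z_l=c_{i-1}$ be a shortest path in $V^\circ$, so $l\le m$. Call the edges with tails $z_j$, $j\le h$, its *first part*, and the remaining edges its *second part*. The tails in the first part lie at distinct distances at most $h$ from $c_i$. Those in the second part lie at distinct distances at most $m-h-1\le h$ from $c_{i-1}$.

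As $b\ge2$, Lemma 3.1 applies with $S=644N$ to the first part with episodes from $c_i$, and to the second part with episodes from $c_{i-1}$. It also applies to a shortest path from $c_0$ to the goal, with episodes from $c_0$ and $S=644\alpha^{-1}b^{m_0-1}\le966b^{m_0}$.

Give stage $i$ two batches. The first handles the first part of the path from $c_i$ to $c_{i-1}$, or the path to the goal if $i=0$. The second, omitted for $i=k$, handles the second part of the path from $c_{i+1}$ to $c_i$. Take $r=\lceil\log_2((2k+1)/\delta)\rceil$. With probability at least $1-\delta$ all $2k+1$ batches succeed, and chaining their conclusions gives the bound on $D(s_0)$.

The expected number of steps is $O(m(kN+b^{m_0})r)$. We have $km\le2L$. Moreover, $mb^{m_0}$ is at most $LN$ if $m_0\le h$, and at most $2m_0b^{m_0}$ otherwise. The total is therefore $O(Tr)$.

(b) Take $r=2$, so that a batch has $n=O(N)$ episodes. Divide stage $i\ge1$ into rounds. A round waits for $n$ episodes from $c_{i-1}$ and then for $n$ episodes from $c_i$. It takes $4n$ episodes in expectation and, by the argument above, completes the stage with probability at least $\frac12$. By Wald's identity, the stage takes $O(N)$ expected episodes. Likewise stage $0$ takes $O(b^{m_0})$. Each episode costs at most $m$ expected steps given the past, so the total is $O(T)$.

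(c) By gambler's ruin, a walk on the tree visits a given vertex at distance $l$ with probability at most $b^{-l}$. It returns to a vertex with probability at most $1/b$, so once there it makes at most two visits in expectation.

For $1\le i\le k$, let $v_i$ be the demonstration state $h$ steps after $c_i$, and let $e_i$ be the directed demonstration edge leaving $v_i$. Every $v_i$ is at distance at least $h$ from every checkpoint. At most two of them are at any given distance from a given checkpoint. Hence the expected number of traversals of $e_1,\dots,e_k$ in one episode is at most
$$2\alpha\cdot2\sum_{l\ge h}b^{-l}\le8/N .$$
This number is zero unless the chosen length is at least $h+1$. Call such an episode *long*.

By (F1), informing $s_0$ requires traversing every $e_i$. The expected number of long episodes is thus at least $kN/8$. A long episode avoids the goal with probability at least $\frac12$, and it then uses at least $h+1\ge m/2$ steps. The expected cost is therefore at least $kmN/32\ge LN/64$.

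In addition, some episode must reach the goal. Only episodes of chosen length at least $m_0$ can do so. Each uses at least $m_0$ steps and succeeds with probability at most $b^{-m_0}$, which gives the lower bound $m_0b^{m_0}$. The same argument from $s_0$ gives $Lb^L$ for Standard. ∎

The exponent cannot be improved by directed exploration either. For odd $m$ and $N\ge8$, Appendix A.2 shows that any algorithm given the checkpoints needs $\Omega(kN)$ transitions in the worst case, even if it may reset to arbitrary states.

Theorem 3.1 follows one path between consecutive checkpoints. A particular graph may have exponentially many such paths, or shortcuts that make some checkpoints irrelevant. The next theorem accounts for all of them.

**Assumption 3.2.** $K(x,y)=w(x,y)/w(x)$, where $w$ is a symmetric nonnegative weight supported on edges and loops, $w(x,y)\ge1$ on every edge, and $w(x)=\sum_yw(x,y)\le1/\alpha$ for every $x$.

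This covers simple random walk on any graph of maximum degree at most $1/\alpha$. It also covers uniformly random actions in a maze with walls and a pass action.

Let $C\subset V^\circ$ be any set of at most $k+1$ checkpoints containing $s_0$. They need not come from a demonstration. A *route* is a sequence $s_0=x_0,x_1,\dots,x_j$ of distinct checkpoints, with $j\ge0$. Define
$$\Gamma=\min_{\text{routes}}\ \max\left\{\frac1{\sqrt{p(x_0,x_1)}},\ \dots,\ \frac1{\sqrt{p(x_{j-1},x_j)}},\ \frac1{p(x_j,s_*)}\right\},\qquad\kappa=(H+1)\sqrt{\log(e\Gamma)} .$$
The last link has no square root because no episode starts at the goal.

**Theorem 3.2 (square-root law).** *Under Assumption 3.2, the following hold for every graph, every $C$ and every horizon $H\ge1$.*

*(a) Fixed Backplay with $O(\alpha^{-1}\kappa\Gamma\log\frac{k+2}\delta)$ episodes per stage informs $s_0$ with probability at least $1-\delta$. One pass through $C$ suffices if it visits some minimizing route in reverse order, and $k+1$ passes always suffice. Uniform informs $s_0$ in $O((k+1)^2\alpha^{-1}\kappa\Gamma)$ expected episodes.*

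*(b) Any adaptive rule for choosing starts in $C$ that informs $s_0$ within $n$ episodes with probability at least $\frac12$ has*
$$n\ge\frac{\sqrt\alpha}{6\kappa\sqrt{k+1}}\;\Gamma .$$
*The same bound holds for the weaker requirement that the observed transitions contain a path from $s_0$ to $s_*$.*

In particular, if $n^*$ is the least number of episodes with which some curriculum succeeds with probability $\frac12$, then
$$\log n^*=\log\Gamma\pm O\!\left(\log\frac{(k+1)(H+1)\log(e\Gamma)}{\alpha}\right).$$
The error term does not involve the number of states. By the last sentence of (b), no other replay scheme can do better.

*Proof.* Let $K_\circ$ be the restriction of $K$ to $V^\circ$. The expected number of visits to $z$ by an episode from $x$ is $g(x,z)=\sum_{t\ge0}\lambda^tK_\circ^t(x,z)$. We have $g(x,z)=p(x,z)g(z,z)$ and $1\le g(z,z)\le H+1$. Together with the symmetry of $w$, this gives, for $x,z\in V^\circ$,
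$$p(x,z)\le g(x,z)\le(H+1)p(x,z),\qquad w(x)g(x,z)=w(z)g(z,x).\tag{1}$$

(a) Put $S=2\kappa\Gamma/\alpha$ and $n=\lceil2S\rceil r$.

*Claim.* If $y$ is informed and $p(x,y)\ge\Gamma^{-2}$, then $n$ episodes from $y$ followed by $n$ episodes from $x$ inform $x$ with probability at least $1-2^{1-r}$.

To prove it, let $u(z)=p(z,y)$, with $u(s_*)=0$, and set
$$\varepsilon=\min(1,\kappa/\Gamma),\qquad B=\{z:u(z)\ge\varepsilon\}.$$
Then $y\in B$, and for $z\in V^\circ\setminus\{y\}$,
$$u(z)=\lambda\sum_{z'}K(z,z')u(z').\tag{2}$$

*Step 1: episodes from $y$ inform any given state of $B$.* If $\varepsilon=1$, then $B=\{y\}$ and there is nothing to prove. Suppose $\varepsilon=\kappa/\Gamma<1$. By (2), each $z\in B\setminus\{y\}$ has a neighbor $z'$ with $u(z')\ge u(z)/\lambda$. Following such neighbors gives a path inside $B$. Since $u\le1$ and $\log(1/\lambda)\ge1/(H+1)$, this path reaches $y$ within $(H+1)\log(1/\varepsilon)\le(H+1)\log\Gamma$ steps.

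By (1), an episode from $y$ traverses an edge $(z,z')$ of this path with probability at least
$$p(y,z)\,\lambda K(z,z')\ \ge\ \frac{w(z)\,u(z)}{w(y)(H+1)}\cdot\frac1{2w(z)}\ \ge\ \frac{\alpha\varepsilon}{2(H+1)} .$$
The reciprocals of these probabilities sum to at most $2\kappa^2/(\alpha\varepsilon)=S$. By Lemma 3.1, each fixed state of $B$ is informed after the episodes from $y$ with probability at least $1-2^{-r}$.

*Step 2: episodes from $x$ find $B$.* This is immediate if $x\in B$. Otherwise, suppose an episode first enters $B$ at $Z$, coming from $z^-\notin B$. By (2),
$$\varepsilon>u(z^-)\ge\lambda K(z^-,Z)u(Z)\ge\tfrac\alpha2u(Z).$$
An episode that visits $y$ must enter $B$, so the strong Markov property gives
$$\Gamma^{-2}\le p(x,y)\le\frac{2\varepsilon}{\alpha}\Pr(\text{an episode from }x\text{ visits }B).$$
The last probability is therefore at least $1/S$. All $n$ episodes from $x$ miss $B$ with probability at most $e^{-2r}\le2^{-r}$.

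*Step 3: the two searches meet.* Consider the entry point of the first episode from $x$ that visits $B$. Because the exploration policy is fixed, this point is independent of the episodes from $y$. By Step 1, it is already informed with probability at least $1-2^{-r}$. In that case $x$ is informed, by (F3). This proves the claim.

Now fix a minimizing route. Since $p(x_j,s_*)\ge1/\Gamma\ge1/S$, a batch of $n$ episodes informs $x_j$ with probability at least $1-2^{-r}$. Give each stage $2n$ episodes. The stages of $x_j,\dots,x_0$ occur in this order within the stated number of passes. Use the first half of each to inform its own checkpoint and the second half for Step 1 of the next link. A union bound with $r=\lceil\log_2((2k+1)/\delta)\rceil$ proves the statement for Fixed Backplay.

For Uniform, take $r=2$. Waiting for $n$ starts at $y$ and then $n$ starts at $x$ takes at most $2n(k+1)$ expected episodes and completes a link with probability at least $\frac12$. There are at most $k+1$ links, counting the one to the goal.

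(b) Let $U$ be the set of endpoints of routes whose consecutive pairs all satisfy $p>\Gamma^{-2}$. Then $s_0\in U$. By the definitions of $\Gamma$ and $U$,
$$p(x,s_*)\le\Gamma^{-1}\quad\text{and}\quad p(x,y)\le\Gamma^{-2}\qquad\text{for }x\in U,\ y\in C\setminus U .$$

We first show that episodes from two such states rarely meet. By (1),
$$\sum_{z\in V^\circ}p(x,z)p(y,z)\le\frac1\alpha\sum_{z\in V^\circ}g(x,z)g(z,y)=\frac1\alpha\sum_{t\ge0}(t+1)\lambda^tK_\circ^t(x,y).$$
Let $\tau=\lceil2(H+1)\log\Gamma\rceil$, so that $\lambda^\tau\le\Gamma^{-2}$. In the last sum, the terms with $t<\tau$ contribute at most $\tau g(x,y)\le\tau(H+1)\Gamma^{-2}$. The other terms contribute at most
$$\sum_{t\ge\tau}(t+1)\lambda^t=\lambda^\tau\big(\tau(H+1)+(H+1)^2\big).$$
Since $2\tau+H+1\le4(H+1)\log(e\Gamma)$, we obtain
$$\sum_{z\in V^\circ}p(x,z)p(y,z)\le q:=\frac{4\kappa^2}{\alpha\Gamma^2}.\tag{3}$$

Add one extra episode from $s_0$ before the $n$ chosen ones. Let $W$ be the set of states visited by episodes started in $U$, so $s_0\in W$. Suppose that the observed transitions contain a path from $s_0$ to $s_*$. If $s_*\notin W$, then the edge leaving the last state of the path that lies in $W$ was observed in an episode started outside $U$. Hence one of two events occurs:

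- an episode started in $U$ reaches the goal;
- an episode started in $U$ and an episode started in $C\setminus U$ share a state of $V^\circ$.

The first event has probability at most $(n+1)/\Gamma$. For the second, fix two episode indices and condition on the start of the earlier episode. The later start may depend on the earlier trajectory, so we sum over all of its at most $k+1$ possible values on the opposite side of the cut. For a value $c$, the conditional probability of meeting is at most the sum of $p(c,z)$ over the states $z\in V^\circ$ of the earlier trajectory. By (3), the expectation of this sum is at most $q$.

The probability of success is therefore at most
$$\frac{n+1}\Gamma+\frac{(n+1)^2}2(k+1)q .$$
Success is impossible for $n=0$. If $1\le n\le\sqrt\alpha\,\Gamma/(6\kappa\sqrt{k+1})$, then $n+1\le2n$ and $\kappa\ge2$ bound the display by $\frac16+\frac29<\frac12$. ∎

We now return to the model of Resnick et al. Their two assumptions replace the graph by a chain on the distances $\{0,\dots,M\}$, with goal $0$. In the case for which they state their rate, level $l$ moves down with probability $\alpha$, stays with probability $\beta_l$, and otherwise moves up. An upward move at $M$ leaves the state unchanged. We take the demonstration $M,M-1,\dots,0$. Assumptions 3.1 and 3.2 are not needed here.

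**Theorem 3.3.** *In this chain, with $\alpha\le\frac12$ and $H=m$, Sliding Backplay informs $s_0=M$ in $O(M\alpha^{-m})$ expected steps. If $\beta_l=\beta$ is constant and $m_0=1$, then with $H=m^2/(1-\beta)$ it does so in $O(Mm^3/\alpha)$ expected steps.*

*Proof.* There are $O(M/m)$ stages. Suppose Lemma 3.1 applies to each segment with the same $S\ge1$, using episodes from one of its endpoints. The rounds in the proof of Theorem 3.1(b) then give $O(HSM/m)$ expected steps.

For the first statement, an episode from the upper endpoint begins with $j$ downward steps with probability $(\lambda\alpha)^j$. We may therefore take $S=\sum_{j=1}^m(\lambda\alpha)^{-j}\le2e\alpha^{-m}$.

For the second, put $\sigma=1-\beta$. An episode survives to make its next move with probability
$$\lambda'=\frac{\lambda\sigma}{1-\lambda\beta}=\frac{m^2}{m^2+1}.$$
Call the more likely of the two directions *forward*, breaking a tie arbitrarily. For a segment between two checkpoints, let $c$ be the endpoint from which forward points into the segment. Number the levels in the forward direction so that $c$ has position $j=1$. Fix a state $z$ of the segment; its position is at most $m+1$.

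Until the walk reaches $z$ or position $0$, each move raises $j$ by one with probability at least $\frac12$, and otherwise lowers it by at most one. Choose $\theta>0$ with $\cosh\theta=1/\lambda'$, so that $\theta\le\sqrt2/m$. Then
$$\tfrac{\lambda'}2\big(\sinh(\theta(j+1))+\sinh(\theta(j-1))\big)=\sinh(\theta j).$$
Hence $\sinh(\theta j)$, stopped at $z$ or position $0$ and set to zero if the episode ends first, is a bounded submartingale. It follows that
$$p(c,z)\ge\frac{\sinh\theta}{\sinh((m+1)\theta)}\ge\frac1{(m+1)\cosh(2\sqrt2)}\ge\frac1{17m}.$$

From $z$, the episode makes its next move downward with probability $\lambda'\alpha/\sigma\ge\alpha/(2\sigma)$. Thus $S=34m^2\sigma/\alpha$ is valid for every such segment, and also for the single edge from $c_0=1$ to the goal. Finally, $HSM/m=34Mm^3/\alpha$. ∎

Resnick et al. suggest that Uniform is slower than Backplay by comparing two upper bounds. The next result proves a separation. It also treats the **Hasty** schedule, which starts stage $i$ only from $c_i$ and advances as soon as $c_i$ is informed. The proof is in Appendix A.3.

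**Proposition 3.4.** *On the instance of Theorem 3.1(c), with any horizon, informing $s_0$ takes at least $k(k+1)N/16$ expected episodes under Uniform, and at least $\frac23kb^m$ under Hasty.*

### 3.2 Qualitative Analysis

Theorem 3.2 tells us when checkpoints are worth having. Standard needs exactly $N_0=1/p(s_0,s_*)$ expected episodes. Up to the factors in that theorem, the gain from a set of checkpoints is therefore $N_0/\Gamma$.

*One well-chosen checkpoint gives a square root on every graph.* A successful episode visits one of the at most $1/\alpha$ neighbors of the goal. Some neighbor $y$ thus has $p(s_0,y)\ge\alpha/N_0$, and $C=\{s_0,y\}$ gives
$$\Gamma\le\max\big\{\sqrt{N_0/\alpha},\ 2/\alpha\big\}.$$
This checkpoint shortens the task by only one step. Its value lies in the region that its episodes inform.

*A few checkpoints give only a limited gain.* By the strong Markov property, a minimizing route satisfies
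$$p(s_0,s_*)\ge p(x_0,x_1)\cdots p(x_{j-1},x_j)\,p(x_j,s_*)\ge\Gamma^{-(2j+1)}.$$
Hence $\Gamma\ge N_0^{1/(2k+1)}$, wherever the checkpoints are placed. If the demonstration is such a detour that the trivial route is minimizing, then $\Gamma=N_0$, and no curriculum beats Standard by more than the factor in Theorem 3.2(b).

*The square root needs edges that can be retraced.* Consider a one-way combination lock, where the correct action has probability $\alpha$ and every mistake is fatal. Episodes from $c_{i-1}$ never enter the preceding segment, so a segment of length $m$ requires $\alpha^{-m}$ expected episodes from $c_i$ or earlier checkpoints.

*Training from a solved checkpoint is useful.* Table 1 shows that Hasty, which omits this training, pays the full exponent $m$. Resnick et al. report that advancing the window too early hurt their agents, while advancing it late did not. Our results give a mechanism consistent with that observation, although they do not analyze those neural agents.

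| Schedule | Episodes to inform $s_0$ | Main weakness |
|---|---|---|
| Standard | at least $b^L$ | One episode must reach the goal from $s_0$ |
| Hasty | $\Omega(kb^m)$ | Searches each gap from one side |
| Uniform | $\Theta(k^2\alpha^{-1}b^{\lfloor m/2\rfloor})$ | Most starts are far from the current gap |
| Fixed | $O(k\alpha^{-1}b^{\lfloor m/2\rfloor}\log\frac{k+2}\delta)$ | Stage lengths are set in advance |
| Sliding | $\Theta(k\alpha^{-1}b^{\lfloor m/2\rfloor})$ | Must monitor the value estimate |

*Table 1: Schedules on the tree of Theorem 3.1(c), with $H=m$ and $m_0\le h+1$. The entry for Fixed holds with probability $1-\delta$, and the others are expectations. The upper bound for Uniform follows from the proof of Theorem 3.1(b), with rounds of expected length $2n(k+1)$.*

## 4 Conclusion

On undirected graphs, Backplay searches each gap of the demonstration from both ends. This yields the optimal worst-case rate for curricula over the checkpoints and, for random-walk exploration, a square-root law that holds graph by graph.

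Our results concern deterministic transitions, a tabular learner and a fixed exploration policy. Theorem 3.2 measures the time to find a policy that reaches the goal, which need not be optimal, and it leaves polynomial factors undetermined. It remains open to determine those factors, to characterize the time needed to learn a shortest path, and to decide whether the square root survives stochastic dynamics or on-policy updates.

## A Appendix

### A.1 Hitting Probabilities: Proof of Lemma 3.2

Give each state $v$ in the component of $z$ in $G-s_*$ the level $\mathrm{dist}^\circ(v,z)$. Call a level $j\ge1$ *exposed* if it contains a neighbor of the goal. There are at most $1/\alpha=b+1$ exposed levels.

For $j\ge1$, let $j'$ be the least exposed level with $j'\ge j$, put $t_j=j'-j+1$, and define
$$\rho_j=\frac{b^{t_j}-1}{b^{t_j+1}-1}.$$
If there is no such $j'$, put $\rho_j=1/b$. In all cases $\rho_j\le1/b$. At an exposed level, $\rho_j=\alpha$. At any other level, either $t_j=t_{j+1}+1$ or $\rho_j=\rho_{j+1}=1/b$, and substitution gives
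$$\alpha/\rho_j+(1-\alpha)\rho_{j+1}=1.\tag{4}$$

Let $f(j)=\lambda^{3j}\rho_1\cdots\rho_j$, a decreasing function with $f(0)=1$. Track $f$ of the current level. Freeze it at $1$ on reaching $z$, and set it to $0$ if the episode ends first. We check that this is a submartingale.

From level $j\ge1$, the walk moves to level $j-1$ with probability at least $\alpha$. If $j$ is exposed, the expected next value is at least $\lambda\alpha f(j-1)=\lambda^{-2}f(j)\ge f(j)$.

If $j$ is not exposed, the walk cannot enter the goal and cannot rise above level $j+1$. Put $\theta=\alpha/\rho_j\ge\alpha b\ge\frac23$. By (4) and the weighted AM–GM inequality, the expected next value is at least
$$\lambda\big(\alpha f(j-1)+(1-\alpha)f(j+1)\big)=f(j)\big(\theta\lambda^{-2}+(1-\theta)\lambda^4\big)\ge f(j)\lambda^{4-6\theta}\ge f(j).$$

The submartingale is bounded and converges to the indicator of visiting $z$. Hence $p(c,z)\ge f(l)$.

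It remains to bound the product. When $j'$ exists, $b\rho_j=(1-b^{-t_j})/(1-b^{-t_j-1})\le1$. Levels with the same $j'$ have distinct $t_j$, so the product of $b\rho_j$ over any set of them is at least the telescoping product
$$\prod_{t\ge1}\frac{1-b^{-t}}{1-b^{-t-1}}=1-\frac1b .$$
Therefore $\prod_{j\le l}b\rho_j\ge(1-1/b)^{b+1}\ge\frac18$, because $(1-1/b)^{b+1}$ is increasing for $b\ge2$. This gives $f(l)\ge\frac18\lambda^{3l}b^{-l}$. ∎

### A.2 Lower Bound for Arbitrary Algorithms

Here an algorithm is given the checkpoints, but not the rest of the demonstration. It may query the outcome of any action at any state. Action names do not reveal where they lead.

**Proposition A.1.** *Let $b\ge2$ be an integer, $m=2h+1$, $m_0=h+1$ and $N=(b+1)b^h\ge8$. For each $k\ge1$ there is a family of finite environments with $b+1$ actions per non-goal state, each having a demonstration with these parameters, in which the uniform policy satisfies Assumption 3.1 and the following holds. Suppose an algorithm outputs a deterministic stationary policy leading from $s_0$ to $s_*$ with probability at least $\frac12$ on every member. Then it makes at least $kN/64$ expected queries on some member.*

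*Proof.* Take disjoint trees $R_0,\dots,R_k$ of depth $h$, rooted at $c_0,\dots,c_k$, whose states of depth less than $h$ have degree $b+1$. Use one action for each direction of each edge. This leaves $N$ unassigned state-action pairs in each tree, all at depth $h$. Designate $n=\lfloor N/2\rfloor$ of them as *exits* and another $n$ as *entries*.

Independently for each $i\ge1$, join a uniformly random exit of $R_i$ to a uniformly random entry of $R_{i-1}$ by an undirected edge, called link $i$. A fixed exit of $R_0$ leads to the goal. All other unassigned actions stay in place. Consecutive roots are at distance $m$, and $c_0$ is at distance $m_0$ from the goal.

Let $Q_i$ count the queries to exits of $R_i$ or entries of $R_{i-1}$, and put $q=\lfloor n/4\rfloor\ge N/16$. Fix the algorithm's randomness and all links except link $i$. Simulate the algorithm with link $i$ absent, stopping just before the $q$-th query counted by $Q_i$. Mark the exits of $R_i$ and entries of $R_{i-1}$ queried so far. If the algorithm halts earlier, follow its output policy from $s_0$ and also mark the first exit of $R_i$ that it uses, if any.

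At most $q$ pairs are marked, so link $i$ uses a marked pair with probability at most $q/n\le\frac14$. Suppose it does not. Then the real run agrees with the simulation up to the point where the simulation stops. Either $Q_i\ge q$, or the output policy fails, because it never uses an exit of $R_i$ or is stuck at the first one it uses.

Thus $\Pr(Q_i\ge q)\ge\frac14$. The $Q_i$ count disjoint sets of queries, so the expected total is at least $kq/4\ge kN/64$ on a random member, and hence on some member. ∎

### A.3 Schedules: Proof of Proposition 3.4

Use $v_i$ and $e_i$ from the proof of Theorem 3.1(c). By (F1), the informed states always form a subtree containing the goal.

**Uniform.** Let $i$ be the least index for which $v_i$ is uninformed. All informed states then lie beyond $e_i$. By (F3), an episode informs $v_{i+j}$, for $j\ge0$, only if it visits that state and later traverses $e_i$. Averaged over the start, the visit has probability at most $4b^{-h}/(k+1)$. The later traversal has conditional probability at most $2\alpha b^{-jm}$.

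Summing over $j$, one episode informs at most $16/((k+1)N)$ of the states $v_1,\dots,v_k$ in expectation. All $k$ must be informed, which gives the bound $k(k+1)N/16$.

**Hasty.** For $1\le i\le k$, let $y_i$ be the neighbor of $c_{i-1}$ in the direction of $c_i$. Consider a nonempty stage $j<i$, and let $I$ be the informed set at its beginning. The state $c_j$ is uninformed and separates $y_i$ from $I$. By (F3), only the last episode of the stage informs any state, and it is distributed as an episode from $c_j$ conditioned to visit $I$.

To inform $y_i$, this episode must visit $y_i$, return to $c_j$, and then visit $I$. By the strong Markov property, an unconditioned episode does so with probability at most
$$b^{-2\,\mathrm{dist}(c_j,y_i)}\,\Pr(\text{an episode from }c_j\text{ visits }I).$$
Stage $j$ therefore informs $y_i$ with probability at most $b^{-2\,\mathrm{dist}(c_j,y_i)}$. These distances are distinct positive integers, so $y_i$ is informed before stage $i$ with probability at most $\sum_{l\ge1}4^{-l}=\frac13$.

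If $y_i$ is still uninformed, stage $i$ lasts at least until an episode from $c_i$ reaches $c_{i-1}$. This takes at least $b^m$ episodes in expectation. Summing over $i$ gives $\frac23kb^m$. ∎
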